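\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}\quad}{\hfill$\Box$\vskip 12pt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\qp}{\mathrm{qp}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\roll}{\mathrm{roll}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Inapproximability of Correlation Clustering\\ on a Prescribed Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In correlation clustering each edge of a weighted graph carries a sign, and the vertices are to be partitioned in accordance with the signs. The problem \textsc{MaxCorr} maximizes agreements minus disagreements. We study it when the graph and its weights are prescribed, so that a reduction may choose nothing but the signs. Suppose the least eigenvalue of the normalized weight matrix is at least $-1/h$. We show that on \emph{every} efficiently constructible family of this kind with polynomially large degree, the optimum is hard (assuming $\mathcal{NP}\neq\mathcal{RP}$) to approximate within a factor of $c\sqrt{\log h}$. The factor is optimal up to the constant $c$. The same method shows that the Grothendieck constant of every graph satisfies $K(G)=\Omega(\sqrt{\log\chi_v(G)})$, where $\chi_v$ is the vector chromatic number, and this is optimal too. In particular, the bound $K(G)=O(\log\vartheta(\overline G))$ of Alon, Makarychev, Makarychev and Naor is not always tight. In fact we construct graphs for which $K(G)$ is bounded and $\vartheta(\overline G)$ is arbitrarily large.\footnote{Approximation factors are at least 1. To approximate the optimum within a factor $\lambda$ is to output, with probability at least $2/3$, a number between $\mathrm{OPT}/\lambda$ and $\mathrm{OPT}$. Hardness of this task implies hardness of finding a $\lambda$-approximate clustering.}
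\end{abstract}

\section{Introduction}

In the correlation clustering problem of Bansal, Blum and Chawla \cite{BBC}, a judge examines certain pairs of objects and declares each pair similar or dissimilar, with some confidence. A clustering can be scored by the weight of its agreements (\textsc{MaxAgree}), of its disagreements (\textsc{MinDisagree}), or by the difference of the two (\textsc{MaxCorr}). An instance therefore has three ingredients: the graph of examined pairs, the weights, and the signs. It is natural to ask which of them make the problem hard.

Tan \cite{Tan} showed that on general graphs the set of permitted weights hardly matters for the first two objectives. His reduction makes many copies of each vertex, forming a \emph{roll} of the instance, and rounds the weights at random. It remains free to build its own graph, and the graph does matter. For example, \textsc{MaxAgree} has a PTAS on complete unweighted graphs \cite{BBC}. On general graphs it is APX-hard \cite{CGW}, and the best known factor is $1/0.7818$ \cite{GM}.

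The influence of the graph has been studied most closely for \textsc{MaxCorr}. Charikar and Wirth \cite{CW} gave an $O(\log n)$-approximation by reducing it to the maximization of a quadratic form over $\{\pm1\}^n$. Alon, Makarychev, Makarychev and Naor \cite{AMMN} called the worst semidefinite integrality gap of forms supported on $G$ the \emph{Grothendieck constant} $K(G)$. They proved Theorem \ref{thm:ammn} below, which leaves open whether $K(G)=\Theta(\log\vartheta(\overline G))$ for all graphs. Alon and Berger \cite{AB} confirmed this for random graphs and proved logarithmic lower bounds for pseudo-random ones. Hardness results for quadratic forms were given by Arora et al.\ \cite{ABHKS} and by Khot and O'Donnell \cite{KO}. These reductions also choose their own weighted graphs.

In this paper both the graph and the weights are prescribed. Our main tool says that any graph of large degree can serve as its own roll (Lemma \ref{lem:roll}). We obtain three results.
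\begin{enumerate}
\item On every efficiently constructible family of polynomial degree with least normalized eigenvalue at least $-1/h$, \textsc{MaxCorr} is hard within $\Omega(\sqrt{\log h})$ (Theorem \ref{thm:hard}). The graphs may be unweighted and need not contain a triangle.
\item Every graph satisfies $K(G)=\Omega(\sqrt{\log\chi_v(G)})$ (Theorem \ref{thm:gap}).
\item The square root is necessary in both statements. Moreover, $K(G)$ has no unbounded lower bound in terms of $\vartheta(\overline G)$ at all (Theorems \ref{thm:tight} and \ref{thm:final}).
\end{enumerate}
We do not obtain a formula for $K(G)$. The earlier bounds are as follows, with $\omega$ the clique number and $\vartheta$ the Lov\'asz theta function.

\begin{theorem}\label{thm:ammn}{\bf (\cite{AMMN})}
Every graph $G$ with an edge satisfies $K(G)=\Omega(\log\omega(G))$ and $K(G)=O(\log\vartheta(\overline G))$.
\end{theorem}

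\section{Definitions and Notations}

Sums over $u,v$ range over ordered pairs. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\begin{definition}{(\textsc{MaxCorr} on $w$)}
A weight matrix on $V$ is a symmetric nonnegative matrix $w$ with zero diagonal, positive row sums $d_u$, and $\sum_u d_u=1$. A signing of $w$ is a symmetric matrix $a$ with $a_{uv}=\pm w_{uv}$. For any symmetric $a$ with zero diagonal, let
$$\corr(a)=\max_{\text{clusterings}}\Big(\sum_{u,v\text{ together}}a_{uv}-\sum_{u,v\text{ apart}}a_{uv}\Big).$$
\textsc{MaxCorr} on $w$ asks for $\corr(a)$, given a signing $a$ of $w$.
\end{definition}

\begin{definition}{(Grothendieck constant)} Let
$$\qp(a)=\max_{x_u=\pm1}\sum_{u,v}a_{uv}x_ux_v,\qquad \sdp(a)=\max_{|z_u|=1}\sum_{u,v}a_{uv}\ip{z_u}{z_v}.$$
Then $K(G)$ is the least $K$ such that $\sdp(a)\le K\,\qp(a)$ for all $a$ supported on the edges of $G$.
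\end{definition}

By multilinearity, allowing $x_u\in[-1,1]$ does not change $\qp(a)$. In particular $\qp(a)\ge0$. As observed in \cite{CW},
\begin{equation}\label{eq:cw}
\max\Big\{\qp(a),\,-\sum_{u,v}a_{uv}\Big\}\le\corr(a)\le2\,\qp(a)-\sum_{u,v}a_{uv}.
\end{equation}
For the lower bound, use at most two clusters, or use singletons. For the upper bound, give each cluster a random sign; this shows that the sum of $a_{uv}$ inside the clusters is at most $\qp(a)$. By (\ref{eq:cw}), semidefinite programming approximates $\corr(a)$ on $G$ within $O(K(G))$.

\begin{definition}{(Hoffman ratio and noise level)}
For a weight matrix $w$, put $A_{uv}=w_{uv}/\sqrt{d_ud_v}$ and
$$h(w)=-\frac1{\lambda_{\min}(A)},\qquad \nu(w)=\sum_v\Big(\sum_u w_{uv}^2\Big)^{1/2}.$$
\end{definition}

The eigenvalues of $A$ lie in $[-1/h(w),1]$, and $h(w)\ge1$. An unweighted $d$-regular graph has $\nu=1/\sqrt d$, so $\nu^{-2}$ is our measure of degree in general.

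\begin{definition}{(Vector colorings)}
$\chi_v(G)$ is the least $k\ge2$ for which there are unit vectors with $\ip{y_u}{y_v}\le-1/(k-1)$ on all edges. Requiring equality on all edges defines $\vartheta(\overline G)$.
\end{definition}

We have $\omega(G)\le\chi_v(G)\le\vartheta(\overline G)\le\chi(G)$. It is known \cite{Gal,Bilu} that $\chi_v(G)-1$ is the maximum of $\lambda_{\max}(B)/|\lambda_{\min}(B)|$ over nonzero nonnegative symmetric $B$ supported on the edges. Let $p\ge0$ be a unit top eigenvector of a maximizer, and put $w_{uv}=p_uB_{uv}p_v/\lambda_{\max}(B)$ on the support of $p$. Then $d_u=p_u^2$, and so
\begin{equation}\label{eq:chi}
\text{some weight matrix on a subgraph of $G$ has } h(w)\ge\chi_v(G)-1.
\end{equation}

\begin{definition}{($M$-randomized signing)}

\noindent{\bf Input:} A weight matrix $w$ and a symmetric matrix $M\in[-1,1]^{m\times m}$.

\noindent{\bf Output:} The following signing $a$. Each vertex independently draws a uniform type $\tau_u\in[m]$ and a uniform sign $\epsilon_u$. Each pair $\{u,v\}$ then independently draws $\sigma_{uv}=\pm1$ with mean $M_{\tau_u\tau_v}$. Set $a_{uv}=\epsilon_u\epsilon_v\sigma_{uv}w_{uv}$.
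\end{definition}

We compare this signing with the instance in which every vertex has $m$ copies, one of each type. Following \cite{Tan} loosely, we call that instance the roll. Its value is
$$\roll(w,M)=\max_{F_1,\dots,F_m\in[-1,1]^V}\ \frac1{m^2}\sum_{s,t}M_{st}\,F_s^{T}wF_t.$$

\begin{definition}{(Template)}
A template of size $m$ is a probability vector $\mu$ on $[m]$ together with a positive semidefinite matrix $\Psi$ such that $g^T\Psi g\le1$ on $[-1,1]^m$. A solution is a family of unit vectors $z_1,\dots,z_m$ with $\sum_{s,t}\Psi_{st}\ip{z_s}{z_t}=0$. It is integral if all $z_s\in\{\pm1\}$. The template is $(\delta,L)$-sound if
$$\sum_s\mu_s|g_s|\le\delta+L\sqrt{g^T\Psi g}\qquad\text{for all }g\in[-1,1]^m.$$
\end{definition}

\begin{definition}{(Rounding rule)}
A rounding rule on a finite set $\Omega$ in dimension $D$ is a family of random variables $X_b(z)\in[-1,1]$ on one probability space, indexed by $b\in\Omega$ and $z$ in the unit ball of $\R^D$. It has gain $\kappa$ under a symmetric matrix $P$ if
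$$\frac1{|\Omega|}\sum_{b,b'}P_{bb'}\,\E[X_b(z)X_{b'}(z')]=\kappa\ip z{z'}\qquad\text{for all }z,z'.$$
A kernel is a symmetric real matrix with row sums $1$. It is Markov if its entries are nonnegative.
\end{definition}

We use the following two results. The first is the hardness of Smooth Label Cover.

\begin{theorem}\label{thm:lc}{\bf (\cite{GRSW}; see also \cite{BRS})}
For every $\zeta>0$ there is $T$ such that for every $\gamma>0$ there are $R,R'$ with the following property. Consider regular graphs with a map $\pi_{e,v}:[R]\to[R']$ for each edge $e$ and endpoint $v$, where every map is at most $T$-to-one and $\Pr_{e\ni v}[\pi_{e,v}(i)=\pi_{e,v}(i')]\le\gamma$ for all $v$ and $i\ne i'$. Labels $i_v\in[R]$ satisfy $e=uv$ if $\pi_{e,u}(i_u)=\pi_{e,v}(i_v)$. It is $\mathcal{NP}$-hard to distinguish instances where all edges can be satisfied from those where at most a $\zeta$ fraction can.
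\end{theorem}

\begin{theorem}\label{thm:bss}{\bf (\cite{BSS})}
Let $S=\sum_i x_ix_i^T$ with $x_i\in\R^r$, and let $0<\varepsilon<1$. There are $s_i\ge0$, at most $\lceil r/\varepsilon^2\rceil$ of them nonzero, with $(1-\varepsilon)^2S\preceq\sum_is_ix_ix_i^T\preceq(1+\varepsilon)^2S$.
\end{theorem}

\section{Main Theorems}

Lemmas \ref{lem:basic}--\ref{lem:template} prepare the lower bounds, and Lemmas \ref{lem:rank}--\ref{lem:code} prepare the matching constructions. The theorems follow at the end. We abbreviate $h(w)$ and $\nu(w)$ to $h$ and $\nu$ in the lemmas.

\begin{lemma}\label{lem:basic}
Every weight matrix satisfies $A^2\preceq A+\frac2hI$, $\ \nu^2\le\frac2h$, and $\max_ud_u\le\nu$.
\end{lemma}
\begin{proof}
The first claim holds because $x^2-x\le2/h$ on $[-1/h,1]$. Since $A_{uu}=0$, it gives $(A^2)_{uu}\le2/h$. By Cauchy--Schwarz,
$$\nu^2\le\sum_{u,v}w_{uv}^2/d_v=\sum_ud_u(A^2)_{uu}\le2/h.$$
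Finally, the $v$th term in the definition of $\nu$ is at least $w_{uv}$, so $\nu\ge d_u$.
\end{proof}

\begin{lemma}\label{lem:contract}
If the rows of a bounded random matrix $B$ are independent, then
$$\E\max_{g\in[-1,1]^V}\big(\|Bg\|_1-\E\|Bg\|_1\big)\le2\sum_v\Big(\sum_u\E B_{uv}^2\Big)^{1/2}.$$
\end{lemma}
\begin{proof}
Let $r_u$ be independent uniform signs. By symmetrization, the left side is at most $2\,\E\max_g\sum_ur_u|(Bg)_u|$. The contraction principle \cite[Lemma 26.9]{SB} states that $\E\sup_x\sum_u r_u\phi(x_u)\le\E\sup_x\sum_u r_ux_u$ for any $1$-Lipschitz $\phi$ and any bounded set of vectors $x$. We may therefore drop the absolute values. What remains is $2\sum_v\E|\sum_ur_uB_{uv}|$, and Cauchy--Schwarz completes the proof.
\end{proof}

The next lemma says that one random type per vertex simulates all $m$ copies of that vertex.

\begin{lemma}\label{lem:roll}
The $M$-randomized signing of $w$ satisfies $\E\,\qp(a)\le\roll(w,M)+10m^{3/2}\nu$.
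\end{lemma}

\noindent{\bf Intuition Behind the Proof.} {\em A direct union bound over assignments fails, because there are only $|V|$ random types against $2^{|V|}$ assignments. However, the objective sees an assignment only through its weighted sums over neighborhoods. We show that the vertices of one type, scaled up by $m$, have almost the same sums as some fractional assignment to all the vertices. The minimax step is the one used for dense model theorems \cite{Gow,RTTV}.}\vspace{0.5em}

\begin{proof}
The signs $\epsilon_u$ do not affect $\qp(a)$, so we ignore them. Put $\bar a_{uv}=w_{uv}M_{\tau_u\tau_v}$, and let $B$ be the upper triangular part of $a-\bar a$. Given the types, its entries are independent, with mean zero and variance at most $w_{uv}^2$. Thus $\E\|Bg\|_1\le\nu$ for each $g\in[-1,1]^V$, and Lemma \ref{lem:contract} gives $\E\max_g\|Bg\|_1\le3\nu$. Hence
$$\E\,\qp(a)\le\E\,\qp(\bar a)+6\nu.$$

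For a type $s$, let $\xi^s_u=m$ if $\tau_u=s$, and $\xi_u^s=0$ otherwise. Define
$$Z_s=\max_{g\in[-1,1]^V}\sum_u(\xi^s_u-1)\,|(wg)_u|.$$
Lemma \ref{lem:contract}, applied to the matrix $(\xi^s_uw_{uv})$, gives $\E Z_s\le2\sqrt m\,\nu$.

Let $x$ attain $\qp(\bar a)$, and put $H_s(u)=\xi_u^sx_u$. Then $\qp(\bar a)=m^{-2}\sum_{s,t}M_{st}H_s^TwH_t$. With $F$ and $g$ ranging over $[-1,1]^V$, the minimax theorem yields
$$\min_F\|w(H_s-F)\|_1=\max_g\min_F\,(H_s-F)^Twg=\max_g\big(H_s^Twg-\|wg\|_1\big)\le Z_s.$$
Let $F_s$ be a minimizer. Then
$$|H_s^TwH_t-F_s^TwF_t|\le|(H_s-F_s)^TwH_t|+|F_s^Tw(H_t-F_t)|\le mZ_s+Z_t.$$
Averaging over $s,t$ gives $\E\,\qp(\bar a)\le\roll(w,M)+2(m+1)\sqrt m\,\nu$, and the lemma follows.
\end{proof}

We can now write any template into the signs of a prescribed matrix.

\begin{lemma}\label{lem:embed}
Let $(\mu,\Psi)$ be a template of size $m$, and let $0<\delta\le1\le L$. Put $\Lambda=L^2/\delta$ and $\beta=1/(\Lambda m^2)$. Suppose that $h\ge L^2/\delta^2$ and $\nu\le\beta^2/100$. Let $a$ be the $M$-randomized signing of $w$ for
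$$M=\Lambda^{-1}\mathrm{diag}(\mu)-\Psi.$$
\begin{enumerate}
\item If the template has a solution, then $\sdp(a)\ge\beta/2$ with probability at least $5/6$. If the solution is integral, the same holds for $\qp(a)$.
\item If the template is $(\delta,L)$-sound, then $\corr(a)\le54\delta\beta$ with probability at least $5/6$.
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $\Psi$ is positive semidefinite with diagonal at most 1, so $M$ has entries in $[-1,1]$.

For the first part, give $u$ the vector $\epsilon_uz_{\tau_u}$. The value obtained is $\sum_{u,v}w_{uv}\sigma_{uv}\ip{z_{\tau_u}}{z_{\tau_v}}$. Its mean is $m^{-2}\sum_{s,t}M_{st}\ip{z_s}{z_t}=\beta$. Terms on disjoint pairs are independent, so its variance is at most $4\sum_ud_u^2\le4\nu$. By Chebyshev's inequality it falls below $\beta/2$ with probability at most $16\nu/\beta^2<1/6$.

For the second part, take $F_1,\dots,F_m$ attaining $\roll(w,M)$. Write $F(u)=(F_s(u))_s$, and let $\bar F(u)=\sum_vw_{uv}F(v)/d_u$. Both vectors lie in $[-1,1]^m$. Put $\rho^2=\sum_ud_u\bar F(u)^T\Psi\bar F(u)$. Soundness and Cauchy--Schwarz give
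$$\sum_s\mu_sF_s^TwF_s=\sum_ud_u\sum_s\mu_sF_s(u)\bar F_s(u)\le\delta+L\rho.$$
Let $Y$ be the matrix whose $u$th row is $\sqrt{d_u}\,\Psi^{1/2}F(u)$. The $u$th row of $AY$ is $\sqrt{d_u}\,\Psi^{1/2}\bar F(u)$, and $\mathrm{tr}(Y^TY)\le1$. By Lemma \ref{lem:basic},
$$\sum_{s,t}\Psi_{st}F_s^TwF_t=\mathrm{tr}(Y^TAY)\ge\mathrm{tr}(Y^TA^2Y)-\frac2h=\rho^2-\frac2h.$$
Consequently
$$\frac{\roll(w,M)}{\beta}\le\delta+L\rho-\Lambda\rho^2+\frac{2\Lambda}h\le\delta+\frac\delta4+2\delta\le4\delta.$$
Averaging over the signs $\epsilon_u$ gives $\E(\sum a_{uv})^2=2\sum w_{uv}^2\le2\nu^2$. Also $\nu\le\delta\beta/(100m^2)$, because $\beta\le\delta/m^2$. By (\ref{eq:cw}) and Lemma \ref{lem:roll},
$$\E\,\corr(a)\le8\delta\beta+22m^{3/2}\nu\le9\delta\beta.$$
Markov's inequality completes the proof.
\end{proof}

Next we construct hard templates. Penalizing the nonlinear part of a long code is an idea from \cite{ABHKS,KO}. Encoding Smooth Label Cover as a subspace, and the decoding below, follow \cite{GRSW,BRS}. We need the constant $L$ to be independent of the alphabet size.

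\begin{lemma}\label{lem:template}
For every integer $k\ge5$, it is $\mathcal{NP}$-hard to distinguish rational templates with an integral solution from rational templates that are $(5/k,\,2^{k^2})$-sound.
\end{lemma}
\begin{proof}
Apply Theorem \ref{thm:lc} with $\zeta=1/(16k^{11})$, and then with $\gamma=1/(2kS^2)$, where $S=16T^2k^5$. The $m$ coordinates of the template are the pairs $(v,x)$, with $v$ a vertex and $x\in\{\pm1\}^R$. Let $\mu$ be uniform. Let $\mathcal H$ be the space of functions $f(v,x)=\ip{\alpha_v}{x}$ such that
\begin{equation}\label{eq:fiber}
\sum_{i\in\pi_{e,u}^{-1}(j)}\alpha_u(i)=\sum_{i\in\pi_{e,v}^{-1}(j)}\alpha_v(i)\qquad\text{for all edges $e=uv$ and all $j$.}
\end{equation}
Let $\Psi$ be $1/m$ times the orthogonal projection onto $\mathcal H^\perp$. It is rational and computable in polynomial time. If labels $i_v$ satisfy all edges, then $f(v,x)=x_{i_v}$ is an integral solution.

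Suppose instead that at most a $\zeta$ fraction of the edges can be satisfied. Let $g\in[-1,1]^m$, and let $f(v,x)=\ip{\alpha_v}x$ be its projection onto $\mathcal H$. Put $r_v^2=\E_x(g(v,x)-f(v,x))^2$. Then $\E_vr_v^2=g^T\Psi g$ and $\E_v|\alpha_v|^2\le1$. Call $v$ \emph{heavy} if $\|\alpha_v\|_\infty>1/k^2$, and \emph{tame} if $|\alpha_v|^2\le k$. At most a $1/k$ fraction of the vertices are not tame.

We claim that the fraction $p$ of heavy vertices is at most $4/k$. Let $S_v=\{i:|\alpha_v(i)|\ge1/(4Tk^2)\}$, which has size at most $S$ when $v$ is tame. Take a random directed edge $e=uv$. With probability at least $p-2/k-2S^2\gamma=p-3/k$, the vertex $u$ is heavy, both ends are tame, and $\pi_{e,u},\pi_{e,v}$ are injective on $S_u,S_v$ respectively.

On such an edge choose $i$ with $|\alpha_u(i)|>1/k^2$, and put $j=\pi_{e,u}(i)$. On each side of (\ref{eq:fiber}), the indices outside $S_u$ or $S_v$ contribute at most $1/(4k^2)$ in absolute value, and at most one other index occurs. Hence some $i'$ with $\pi_{e,v}(i')=j$ has $|\alpha_v(i')|>1/(2k^2)$. Now label each vertex by a random coordinate of absolute value above $1/(2k^2)$, if it has one. A tame vertex has at most $4k^5$ such coordinates. So $(p-3/k)/(16k^{10})\le\zeta$, which proves the claim.

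Let $v$ be a vertex that is not heavy and has $|\alpha_v|>1/k$. Put $y=k\alpha_v/|\alpha_v|$, so that $\|y\|_\infty\le1$. The Riesz product $\psi(x)=\prod_i(1+y_ix_i)$ is nonnegative, with $\E\psi=1$ and $\E\psi^2\le e^{k^2}$. Therefore
$$k|\alpha_v|=\E_x[f(v,x)\psi(x)]\le\E_x[g(v,x)\psi(x)]+e^{k^2/2}r_v\le1+e^{k^2/2}r_v.$$
It follows that every vertex that is not heavy satisfies
$$\E_x|g(v,x)|\le|\alpha_v|+r_v\le1/k+2^{k^2}r_v.$$
For heavy vertices we use the bound 1. Averaging over $v$ proves soundness.
\end{proof}

We turn to graphs on which the problem is easier than Theorem \ref{thm:ammn} suggests. Let $\sdp_D(a)$ be defined like $\sdp(a)$, but with vectors in the unit ball of $\R^D$. The next lemma is a variant of the truncation argument in \cite{CW,AMMN}.

\begin{lemma}\label{lem:rank}
If $a$ is supported on a $q$-colorable graph, $q\ge2$, and $e^{D/2}\ge4(q+1)$, then $\sdp(a)\le8\,\sdp_D(a)$.
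\end{lemma}
\begin{proof}
Let $z_u$ attain $\sdp(a)$. Put $y_u=\Gamma z_u$, where $\Gamma$ has $D$ rows of independent $N(0,1/D)$ entries. Let $r_u=y_u$ if $|y_u|>2$, and $r_u=0$ otherwise. Then
$$\varepsilon:=\E|r_u|^2=\Pr[\chi^2_{D+2}>4D]\le2^{D/2+1}e^{-D}\le2e^{-D/2}.$$
Since $\E[y_u\mid y_v]=\ip{z_u}{z_v}y_v$, we have $\E\ip{y_u}{r_v}=\varepsilon\ip{z_u}{z_v}$. Hence
$$4\,\sdp_D(a)\ge\sum_{u,v}a_{uv}\E\ip{y_u-r_u}{y_v-r_v}=(1-2\varepsilon)\sdp(a)+\sum_{u,v}a_{uv}\E\ip{r_u}{r_v}.$$
Represent the colors by unit vectors with inner products $-1/(q-1)$. View $r_u/\sqrt\varepsilon$ as a unit vector in $L^2$, and tensor it with the color of $u$. The result is feasible for $\sdp(a)$, so the last sum is at least $-(q-1)\varepsilon\,\sdp(a)$. Finally, $(q+1)\varepsilon\le1/2$.
\end{proof}

\begin{lemma}\label{lem:graph}
Let $0<\eta\le1/8$. Suppose that
\begin{enumerate}
\item a rounding rule on $\Omega$ in dimension $D$ has the same gain $\kappa>0$ under Markov kernels $P_1,\dots,P_J$, none of which is the identity;
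\item a positive semidefinite kernel $P_*$ and reals $c_j$ satisfy $\|P_*^{\otimes\ell}-\sum_jc_jP_j^{\otimes\ell}\|\le\eta$ for all $\ell$; and
\item $e^{D/2}\ge8000JC^2/\eta^2$, where $C\ge\max\{1,\sum_j|c_j|\}$.
\end{enumerate}
Then there is a graph $G$ of maximum degree at most $2000JC^2/\eta^2$ such that $\vartheta(\overline G)\ge1/(4\eta)$, and $K(G')\le16/\kappa$ for every $G'$ with a homomorphism to $G$. If all $c_j\ge0$, then also $\chi_v(G)\ge1/(4\eta)$.
\end{lemma}

\noindent{\bf Intuition Behind the Proof.} {\em Vertices are long words over $\Omega$, and the letter pairs along each edge are distributed almost as in some $P_j$. To round, all vertices apply the rule to their letters in one random position. Positive semidefiniteness of $P_*$ rules out vector colorings. We make the degree independent of the word length, so that the small errors in the letter frequencies can be absorbed.}\vspace{0.5em}

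\begin{proof}
Put $\varepsilon=\eta/(7C)$, $\Delta=\lceil40J/\varepsilon^2\rceil$ and $\gamma=1/(2\Delta)$. Note that $\Delta+2\le2000JC^2/\eta^2$. Let $n=|\Omega|^\ell$. Call $(u,v)\in\Omega^\ell\times\Omega^\ell$ \emph{$j$-typical} if $u\ne v$ and the empirical distribution of the pairs $(u_i,v_i)$ is within $\ell_1$ distance $\gamma$ of $P_j/|\Omega|$. This relation is symmetric. Let $P_j'$ be $P_j^{\otimes\ell}$ with all other entries replaced by zero.

The matrix $P_j^{\otimes\ell}/n$ is the law of $\ell$ independent samples from $P_j/|\Omega|$, and $P_j\ne I$. So for large $\ell$ the erased entries sum to at most $\varepsilon n/(8J)$. Mark each word whose row loses more than $\varepsilon$ for some $j$. At most $n/8$ words are marked.

Apply Theorem \ref{thm:bss} to the vectors $\sqrt{(P'_j)_{uv}}\,(e_u,e_v)\in\R^{2n}$. Their matrix $S$ has norm at most 2, and its off-diagonal block is $P_j'$. The sparse sum differs from $S$ by at most $6\varepsilon$ in norm. Let $B_j$ be the symmetric part of its off-diagonal block. Then $B_j$ is nonnegative, is supported on $j$-typical pairs, has at most $5n/\varepsilon^2$ nonzero entries, and satisfies $\|B_j-P_j'\|\le6\varepsilon$. Also mark each word with more than $\Delta$ nonzero entries in its rows of $B_1,\dots,B_J$ together. This marks at most $n/8$ more words.

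Let $V$ be the set of unmarked words, so $|V|\ge3n/4$. Let $G$ be the union of the supports of the $B_j$ on $V$. Its maximum degree is at most $\Delta$.

We first bound the coloring numbers. On $V$, the matrix $P_j^{\otimes\ell}-P'_j$ is symmetric and nonnegative with row sums at most $\varepsilon$. So on $V$ we have $\|B_j-P_j^{\otimes\ell}\|\le7\varepsilon$. Thus the restriction $W$ of $\sum_jc_jB_j$ to $V$ is within $2\eta$ of the restriction of $P_*^{\otimes\ell}$. The matrix $P_*^{\otimes\ell}$ is positive semidefinite and fixes $\one$, so it dominates $\one\one^T/n$. Hence
$$W+2\eta I\succeq0,\qquad\one^TW\one\ge(3/4-2\eta)|V|\ge|V|/2.$$
If unit vectors have $\ip{y_u}{y_v}=-1/(k-1)$ on all edges, then
$$0\le\sum_{u,v}(W+2\eta I)_{uv}\ip{y_u}{y_v}\le2\eta|V|-\frac{|V|}{2(k-1)}.$$
So $k\ge1/(4\eta)$. When $W$ is nonnegative, this argument needs only $\ip{y_u}{y_v}\le-1/(k-1)$.

Now let $\phi:G'\to G$ be a homomorphism, and let $a$ be supported on $G'$. For an edge $e$ of $G$, let $a^e$ be the part of $a$ on the edges mapped to $e$. Its support is bipartite. Given a matching in $G$, take an optimal assignment for $a^e$ for each matched $e$, and multiply it by an independent random sign. Give all other vertices the value 0. The expected value for $a$ is the sum of $\qp(a^e)$ over the matching. The edges of $G$ split into $2\Delta$ matchings, so
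\begin{equation}\label{eq:match}
\sum_e\qp(a^e)\le2\Delta\,\qp(a).
\end{equation}

Let the vectors $z_p$ attain $\sdp_D(a)$. Choose a uniform position $i\in[\ell]$, and set $x_p=X_{\phi(p)_i}(z_p)$. Consider a $j$-typical edge $e=uv$. Given the letters $(u_i,v_i)$, the expected value of $x$ for $a^e$ lies in $[-\qp(a^e),\qp(a^e)]$, by bipartiteness. This holds for any pair of letters. If the letters had law exactly $P_j/|\Omega|$, the overall expectation would be $\kappa\sum_{p,p'} a^e_{pp'}\ip{z_p}{z_{p'}}$. The true expectation therefore differs from this by at most $\gamma\,\qp(a^e)$. Summing over $e$ and using (\ref{eq:match}),
$$\kappa\,\sdp_D(a)\le\qp(a)+2\Delta\gamma\,\qp(a)=2\,\qp(a).$$
Since $G'$ is $(\Delta+1)$-colorable and $e^{D/2}\ge4(\Delta+2)$, Lemma \ref{lem:rank} gives $K(G')\le16/\kappa$.
\end{proof}

Our basic rounding rule is a bounded representation of vectors in the sense of Kashin (see \cite{LV}), taken over a dual BCH code.

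\begin{lemma}\label{lem:code}
Let $D=2^r-1$ with $r\ge3$. There are a set $\Omega$, an orthogonal projection $\Pi$ on $\R^\Omega$, and a deterministic rounding rule $Y$ in dimension $D$ with the following properties. We have $\Pi\one=0$ and $\Pi_{bb'}\ge-3\sqrt D/|\Omega|$. The rule has gain $1/12$ under $\Pi$, and gain $0$ under the uniform kernel $U=\one\one^T/|\Omega|$.
\end{lemma}
\begin{proof}
Let $\Omega\subseteq\{\pm1\}^D$ consist of the words $\big((-1)^{\mathrm{Tr}(\alpha x+\alpha'x^3)}\big)_{x\in\mathbb F_{2^r}\setminus\{0\}}$, where $\alpha,\alpha'\in\mathbb F_{2^r}$. We use two standard facts \cite{MS}. The coordinates of a uniform $b\in\Omega$ are unbiased and four-wise independent. By the Carlitz--Uchiyama bound, $\ip b{b'}\ge-2\sqrt{D+1}-1\ge-3\sqrt D$. Put $\Pi_{bb'}=\ip b{b'}/|\Omega|$. This is the projection onto the span of the coordinate functions, so $\Pi\one=0$.

For $y\in\R^D$ we have $\E_b\ip by^2=|y|^2$ and $\E_b\ip by^4\le3|y|^4$. H\"older's inequality gives $\E_b|\ip by|\ge|y|/\sqrt3$. The left side is the support function of the convex set $\{\E_b[f(b)b]:f\in[-1,1]^\Omega\}$, which therefore contains the ball of radius $1/\sqrt3$. For $|z|\le1$ choose $f$ with $\E_b[f(b)b]=z/\sqrt3$, and put $Y_b(z)=(f(b)-\E f)/2$. Then $\E_bY_b(z)=0$ and $\E_b[Y_b(z)b]=z/\sqrt{12}$. These identities give the two gains.
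\end{proof}

We can now prove the theorems. Call a sequence of rational weight matrices $w_1,w_2,\dots$ a \emph{polynomial family} if $w_N$ can be computed in time polynomial in $N$ and $\nu(w_N)\le1/N$. For unweighted regular graphs this asks for degree at least $N^2$. Some such condition is necessary, since disjoint copies of one fixed graph form an easy family, whatever its Hoffman ratio.

\begin{theorem}\label{thm:hard}
There are absolute constants $c,h_0>0$ with the following property. Let $h\ge h_0$, and let $(w_N)$ be any polynomial family with $h(w_N)\ge h$ for all large $N$. Unless $\mathcal{NP}=\mathcal{RP}$, the optimum of \textsc{MaxCorr} on $(w_N)$ cannot be approximated within $c\sqrt{\log h}$ in randomized polynomial time.
\end{theorem}
\begin{proof}
Let $k=\lfloor\sqrt{\log_5h}\rfloor$, $\delta=5/k$ and $L=2^{k^2}$. For large $h_0$ we have $k\ge5$ and $h\ge5^{k^2}\ge L^2/\delta^2$. Given a template of size $m$ from Lemma \ref{lem:template}, define $\beta$ as in Lemma \ref{lem:embed}. Apply that lemma to $w_N$ for a sufficiently large $N=O(m^4)$ with $N\ge100/\beta^2$. With probability at least $5/6$, we get $\corr(a)\ge\qp(a)\ge\beta/2$ in the first case of Lemma \ref{lem:template}, and $\corr(a)\le270\beta/k$ in the second.

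Any approximation factor below $k/540$ separates the two cases, after reducing the algorithm's error probability by repetition. This would give $\mathcal{NP}\subseteq\mathcal{BPP}$, which implies $\mathcal{NP}=\mathcal{RP}$.
\end{proof}

\begin{theorem}\label{thm:gap}
There is an absolute constant $c>0$ such that every weight matrix $w$ has a signing with $\sdp(a)\ge c\sqrt{\log h(w)}\,\qp(a)$. Consequently every graph with an edge satisfies $K(G)=\Omega(\sqrt{\log\chi_v(G)})$.
\end{theorem}
\begin{proof}
Let $D=\lfloor\frac1{18}\log_6h(w)\rfloor$. Since $\sdp\ge\qp$, we may assume $D\ge4$. Put $m=6^D$. Choose unit vectors $z_1,\dots,z_m\in\R^D$ that include the standard basis and a $\frac12$-net of the sphere; the net needs at most $5^D$ points. Let $\mu$ be uniform on the $D$ basis vectors. Let $\mathcal H=\{(\ip\alpha{z_s})_s:\alpha\in\R^D\}$, and let $\Psi$ be $1/m$ times the projection onto $\mathcal H^\perp$. The vectors $z_s$ are a solution of this template.

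Let $g\in[-1,1]^m$ have projection $(\ip\alpha{z_s})_s$ onto $\mathcal H$, at distance $r=\sqrt{m\,g^T\Psi g}$. The projection is bounded by $1+r$ on the net, so $|\alpha|\le2(1+r)$. Thus
$$\sum_s\mu_s|g_s|\le\frac{\|\alpha\|_1}D+r\le\frac2{\sqrt D}+2r.$$
So the template is $(\delta,L)$-sound for $\delta=2/\sqrt D$ and $L=2\sqrt m$.

Here $\beta\ge m^{-4}$ and $h(w)\ge m^{18}\ge L^2/\delta^2$. By Lemma \ref{lem:basic}, $\nu\le\sqrt2\,m^{-9}\le\beta^2/100$. Both conclusions of Lemma \ref{lem:embed} therefore hold for some signing, and it satisfies
$$\sdp(a)\ge\frac{\sqrt D}{216}\,\corr(a)\ge\frac{\sqrt D}{216}\,\qp(a).$$
The bound on $K(G)$ follows from (\ref{eq:chi}) and $K(G)\ge1$.
\end{proof}

\begin{theorem}\label{thm:tight}
For every $k\ge2$ there are graphs $G_1$ and $G_2$ such that
\begin{enumerate}
\item $k\le\chi_v(G_1)\le\vartheta(\overline{G_1})=O(k^2)$ and $K(G_1)=O(\sqrt{\log k})$;
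\item $\vartheta(\overline{G_2})\ge k$ and $K(G_2)\le2688$.
\end{enumerate}
Each bound on $K$ also holds for every graph with a homomorphism to the respective $G_i$.
\end{theorem}
\begin{proof}
For the first part, put $\eta=1/(4k)$. Take the least $D=2^r-1\ge7$ with $e^{D/2}\ge8000/\eta^2$, so $D=O(\log k)$. By Lemma \ref{lem:code}, $P=U+\Pi/(3\sqrt D)$ is a positive semidefinite Markov kernel other than the identity. The rule $Y$ has gain $1/(36\sqrt D)$ under it. Apply Lemma \ref{lem:graph} with $J=C=c_1=1$ and $P_1=P_*=P$. The upper bound on $\vartheta(\overline{G_1})$ follows from the degree bound.

For the second part we use a line of kernels with a common, constant gain. A short segment of the line is Markov, and a distant point of it is positive semidefinite.

Krivine's proof of Grothendieck's inequality \cite{Kri,AN} gives $\pm1$ random variables $Z_0(z),Z_1(z)$, for unit $z\in\R^D$, with $\E[Z_0(z)Z_1(z')]=\frac2\pi\ln(1+\sqrt2)\ip z{z'}$. Extend them to the ball by positive homogeneity. Then scale them down so that $\E[Z_0(z)Z_1(z')]=\ip z{z'}/12$.

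Let $\Omega'=\Omega\times\{\pm1\}\times\{0,1\}$, with uniform kernel $U'$. Toss one fair coin, shared by all indices, and define
$$X_{(b,s,i)}(z)=\begin{cases}Y_b(z)&\text{on heads,}\\ s\,Z_i(z)&\text{on tails.}\end{cases}$$
Let $Q_0$ be the Markov kernel that redraws $b$ uniformly, keeps $s$, and flips $i$. Let $Q_1$ be the tensor product of $\Pi$ with the uniform kernels on the other two factors; it is an orthogonal projection with $Q_1\one=0$. Only tails contributes under $Q_0$, and only heads under $Q_1$, so both gains are $1/24$. The gain under $U'$ is 0. Hence for every real $t$ the rule has gain $1/168$ under the kernel
$$P(t)=U'+\tfrac17\big((1-t)(Q_0-U')+tQ_1\big).$$
For $0\le t\le1/D$, every entry of $P(t)$ is at least $(1-\frac17-\frac3{7\sqrt D})/|\Omega'|>0$. The kernel $P(1)=U'+Q_1/7$ is positive semidefinite. For complex $\zeta$ with $|\zeta|=3$, the matrix $P(\zeta)$ fixes $\one$ and preserves $\one^\perp$, where its norm is at most $(4+3)/7$. Thus $\|P(\zeta)^{\otimes\ell}\|\le1$ for all $\ell$.

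Choose $J\ge4$ with $2^{J-3}\ge k$. For $1\le j\le J$ put $t_j=j/(JD)$ and $c_j=\prod_{i\ne j}\frac{1-t_i}{t_j-t_i}$. Hermite's formula for the error of Lagrange interpolation gives
$$P(1)^{\otimes\ell}-\sum_jc_jP(t_j)^{\otimes\ell}=\frac1{2\pi\mathrm i}\oint_{|\zeta|=3}\frac{P(\zeta)^{\otimes\ell}}{\zeta-1}\prod_j\frac{1-t_j}{\zeta-t_j}\,d\zeta.$$
The norm of the right side is at most $\frac32\cdot2^{-J}\le\eta:=2^{1-J}$. Also $\sum_j|c_j|\le C:=(JD)^J$. For fixed $J$ this is polynomial in $D$, so $e^{D/2}\ge8000JC^2/\eta^2$ once $D=2^r-1$ is large. Apply Lemma \ref{lem:graph} with $P_j=P(t_j)$ and $P_*=P(1)$. It gives $\vartheta(\overline{G_2})\ge2^{J-3}$ and the bound $16\cdot168=2688$ on $K$.
\end{proof}

\begin{theorem}\label{thm:final}
For every $h\ge2$ there is a polynomial family with $h(w_N)\ge h$ on which the optimum of \textsc{MaxCorr} can be approximated within $O(\sqrt{\log h})$ in polynomial time. Thus the factor in Theorem \ref{thm:hard} is optimal up to a constant.
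\end{theorem}
\begin{proof}
Take $G_1$ from Theorem \ref{thm:tight} with $k=h+2$. By (\ref{eq:chi}) and continuity, a subgraph of $G_1$ carries a rational weight matrix $w$ with $h(w)\ge h$. Obtain $w_N$ by making $N^2$ copies of each vertex and dividing each weight equally among the $N^4$ pairs of copies. The normalized spectrum only gains zeros, and $\nu(w_N)=\nu(w)/N\le1/N$. The support of $w_N$ has a homomorphism to $G_1$, so its Grothendieck constant is $O(\sqrt{\log h})$. Now apply (\ref{eq:cw}).
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AB} N. Alon and E. Berger. The Grothendieck constant of random and pseudo-random graphs. \emph{Discrete Optimization} 5, 2008.

\bibitem{AMMN} N. Alon, K. Makarychev, Y. Makarychev and A. Naor. Quadratic forms on graphs. \emph{Invent. Math.} 163, 2006.

\bibitem{AN} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35, 2006.

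\bibitem{ABHKS} S. Arora, E. Berger, E. Hazan, G. Kindler and M. Safra. On non-approximability for quadratic programs. \emph{FOCS}, 2005.

\bibitem{BBC} N. Bansal, A. Blum and S. Chawla. Correlation clustering. \emph{Machine Learning} 56, 2004.

\bibitem{BSS} J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{Bilu} Y. Bilu. Tales of Hoffman: three extensions of Hoffman's bound on the graph chromatic number. \emph{J. Combin. Theory B} 96, 2006.

\bibitem{BRS} J. Bri\"et, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing} 13, 2017.

\bibitem{CGW} M. Charikar, V. Guruswami and A. Wirth. Clustering with qualitative information. \emph{J. Comput. Syst. Sci.} 71, 2005.

\bibitem{CW} M. Charikar and A. Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. \emph{FOCS}, 2004.

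\bibitem{Gal} A. Galtman. Spectral characterizations of the Lov\'asz number and the Delsarte number of a graph. \emph{J. Algebraic Combin.} 12, 2000.

\bibitem{GM} D. Garc\'ia-Soriano and A. Miyauchi. Hermite brings a laptop: analyzing Frieze--Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453, 2026.

\bibitem{Gow} W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn--Banach theorem. \emph{Bull. London Math. Soc.} 42, 2010.

\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{ACM Trans. Algorithms} 12, 2016.

\bibitem{Kri} J.-L. Krivine. Sur la constante de Grothendieck. \emph{C. R. Acad. Sci. Paris} 284, 1977.

\bibitem{KO} S. Khot and R. O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. \emph{Theory of Computing} 5, 2009.

\bibitem{LV} Y. Lyubarskii and R. Vershynin. Uncertainty principles and vector quantization. \emph{IEEE Trans. Inform. Theory} 56, 2010.

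\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\bibitem{RTTV} O. Reingold, L. Trevisan, M. Tulsiani and S. Vadhan. Dense subsets of pseudorandom sets. \emph{FOCS}, 2008.

\bibitem{SB} S. Shalev-Shwartz and S. Ben-David. \emph{Understanding Machine Learning}. Cambridge University Press, 2014.

\bibitem{Tan} J. Tan. A note on the inapproximability of correlation clustering. arXiv, April 2007.

\end{thebibliography}

\end{document}
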